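\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\hA}{\widehat A}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Escaping Saddle Points of Nonsmooth Weakly Convex Functions\\ via Accelerated Proximal Algorithms: Optimal Exponents}
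\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give accelerated perturbed proximal algorithms for nonsmooth weakly convex functions in dimension $d$. They find an $\epsilon$-approximate local minimum, in the sense of Huang and Zhu, with $O(\epsilon^{-7/4}\log d)$ proximal point, proximal gradient or proximal linear steps. The earlier bound was $O(\epsilon^{-2}\log^4d)$. For an arbitrary two-sided model we obtain the exponent $\frac32+\frac{\pi}{4(\pi-\theta)}<1.78$, where $\theta$ is an explicit function of the model constants and the step size. A lower bound for randomized algorithms shows that $7/4$ cannot be reached for general models, and that our exponent is optimal when the weak convexity constant of the models is at least their error constant. The analysis needs neither a Hessian of the Moreau envelope nor a symmetric Jacobian of the proximal update.
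\end{abstract}

\section{Introduction}

A nonconvex optimization method that only drives the gradient to zero may stop at a saddle point. For smooth objectives, the cost of avoiding such points is well understood. Many objectives in statistics and signal processing are instead nonsmooth and weakly convex, and are minimized by proximal algorithms. We ask how many proximal steps are needed to reach an approximate local minimum of such a function.

When the gradient and Hessian are Lipschitz, perturbed gradient descent reaches an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-2})$ steps \cite{jin21}. Acceleration gives $\tilde O(\epsilon^{-7/4})$ \cite{agarwal,carmon,jin18,royer}, and the logarithmic factors were reduced in \cite{zhangli,lilin}. The exponent $7/4$ is optimal already for first-order stationarity. This was proved by Zhou \cite{zhou} for deterministic methods and by Zhang et al.\ \cite{zhang26} for randomized ones.

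For weakly convex functions, Davis and Drusvyatskiy \cite{dd} showed that the update map $S$ of the proximal point, proximal gradient and proximal linear methods is $C^1$ near a critical point with an active manifold, and that strict saddles are unstable fixed points of $S$. Huang and Zhu \cite{hz} assumed that $\nabla S$ is Lipschitz near the critical points. They defined approximate local minima through the eigenvalues of $\nabla S$ and gave the bound $O(\epsilon^{-2}\log^4d)$. Davis, D\'iaz and Drusvyatskiy \cite{ddd} assumed instead that the Moreau envelope has a Lipschitz Hessian where its gradient is small. They find a second-order stationary point of the envelope with $\tilde O(\epsilon^{-2})$ proximal gradient or proximal linear steps. Guan and So \cite{guanso} drop such regularity, at the price of a weaker target and a polynomial dependence on $d$. We know of no exponent below $2$ for the proximal gradient or proximal linear method in the setting of \cite{hz}.

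The accelerated smooth methods do not apply directly in that setting. The field $x-S(x)$ is in general not a gradient, and its Jacobian need not be normal. The envelope supplies a potential, but it is not assumed to have a Hessian. We overcome both difficulties. Our \textbf{main contributions} are the following.
\begin{enumerate}
\item For the three proximal methods, we improve the bound of \cite{hz} to $O(\epsilon^{-7/4}\log(2d/\delta))$, where $\delta$ is the failure probability. There is no factor $\log(1/\epsilon)$. The algorithm evaluates only $S$ and returns a single point.
\item For every two-sided model and every step size allowed in \cite{hz}, we prove the bound $O(\epsilon^{-(3+a)/2}\log(2d/\delta))$ with an explicit $a\in[\frac12,0.56)$.
\item We prove a lower bound for all randomized algorithms that access the problem through $S$. For general models it has exponent strictly above $7/4$. It matches $(3+a)/2$ when $\mu\ge\beta$, in the notation of Assumption~\ref{as:model}.
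\end{enumerate}

Several ingredients come from earlier work. Alternating Krylov solves with randomized curvature searches follows \cite{carmon,royer}. Random Krylov starts go back to \cite{kw}, and finite differences were used for curvature search in \cite{neon2}. Proximal steps were compared with the gradient of the envelope in \cite{dp,dd,hz}. Green functions and rectangular Hessenberg matrices are classical in Krylov analysis \cite{dtt,tt}. So are the exponent attached to a corner of a spectral set and the conformal map in Appendix~\ref{sec:lb}; see \cite{hl}. Lemma~\ref{lem:res} was suggested by curvature estimates for holomorphic bundles \cite{cd,tw}. Our lower bound uses the gated chain of quadratic blocks of \cite{zhou,zhang26} and the random rotation argument of \cite{chewi,zhang26}. We add to it a complex spectrum and its realization by a two-sided model.

\medskip\noindent\textbf{Notation:}
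Norms are Euclidean or operator norms, and $v^*$ is the conjugate transpose of $v$. The closed ball of radius $r$ about $x$ is $\mathbb B_x(r)$. The Moreau envelope is $f_\lambda(x)=\min_y\{f(y)+\frac1{2\lambda}\norm{y-x}^2\}$, with minimizer $\prox_{\lambda f}(x)$. In formal statements and proofs, $O(\cdot)$ hides absolute constants only.

\section{Accelerated Perturbed Proximal Algorithms}

Let $f:\RR^d\to\RR\cup\{\infty\}$ be proper, closed and bounded below. Given a model $f_x$ of $f$ at each $x\in\RR^d$ and a step size $\eta=1/L$, define
\[
S(x)=\argmin_y\Big\{f_x(y)+\frac L2\norm{y-x}^2\Big\},\qquad B(x)=S(x)-x .
\]
Table~\ref{tab:models} lists the three standard choices. There $m$ is closed and $\mu$-weakly convex, meaning that $m+\frac\mu2\norm\cdot^2$ is convex. The function $g$ is $C^2$ with $\beta$-Lipschitz gradient. The function $h$ is convex and Lipschitz, $F$ is $C^2$, and $\mathrm{Lip}(h)\,\mathrm{Lip}(\nabla F)\le\beta$. Each row is a special case of the next.

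\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & $f$ & $f_x(y)$\\
\midrule
Proximal point (PPA) & $m$ & $m(y)$\\
Proximal gradient (PGM) & $g+m$ & $g(x)+\ip{\nabla g(x)}{y-x}+m(y)$\\
Proximal linear (PLM) & $h\circ F+m$ & $h(F(x)+\nabla F(x)(y-x))+m(y)$\\
\bottomrule
\end{tabular}
\caption{The three proximal methods.}\label{tab:models}
\end{table}

Near critical points, $\nabla S$ will be $\eta\rho$-Lipschitz. With a \emph{level} $\tau>0$ we associate
\[
r=\sqrt{\tau/\rho},\qquad \kappa=\eta\sqrt{\rho\tau},\qquad\text{so that}\qquad \kappa r=\eta\tau,\quad \eta\rho r=\kappa .
\]

\paragraph{Krylov search.}
A search at $x$ with level $\tau$, unit starting vector $v_1$ and length $n$ is the Arnoldi process with finite differences. Put $t_0=\delta r/(10d)$. For $j=1,\dots,n$, compute
\[
\hA v_j:=\big(B(x+t_0v_j)-B(x)\big)/t_0
\]
and orthogonalize this vector against $v_1,\dots,v_j$. Stop if the result is zero, and otherwise normalize it to get $v_{j+1}$. Let $\cK$ be the span of those $v_j$ for which $\hA v_j$ was computed, and extend $\hA$ linearly to $\cK$. Given $b=B(x)$, the search costs at most $n$ evaluations of $S$. We look for two kinds of objects in $\cK$.
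\begin{itemize}
\item An \emph{unstable direction} is a unit vector $v\in\cK$ such that $\norm{\hA v-tv}\le\frac23t$ for some real $t\ge160\kappa$.
\item A \emph{fast path} is a sequence $u_0=0,u_1,\dots,u_N$ in $\cK$, where $N=\lceil50/\kappa\rceil$, such that
\begin{equation}\label{eq:path}
\norm{100(u_{k+1}-u_k)-b-\hA u_k}\le\norm b/100\qquad(0\le k<N).
\end{equation}
Its \emph{exit point} is the first $u_k$ with $\norm{u_k}\ge r/10$ or $\norm{b+\hA u_k}\le\norm b/4$. If there is no such $u_k$, the exit point is $u_N$.
\end{itemize}
A fast path imitates $N$ damped proximal steps. The acceleration comes from finding one with $n$ much smaller than $N$.

In Algorithm~\ref{alg}, $c$ and $C$ are absolute constants, $a$ is given in Theorem~\ref{thm:main}, and $\Delta>0$ is an upper bound on the initial gap.

\begin{algorithm}[h]
\caption{Accelerated Perturbed Proximal Algorithms}\label{alg}
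\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, tolerances $\epsilon,\gamma,\delta$, and constants $L,\rho,\epsilon_0,\Delta,a$.
\STATE Set $\tau_2=c\gamma^2/\rho$, $\tau_1=\min\{c\epsilon,\tau_2\}$, $T=\lceil2\Delta\sqrt\rho\,\tau_2^{-3/2}\rceil$ and $x=x_0$.
\STATE Draw $J$ uniformly from $\{1,\dots,T\}$.
\LOOP
\STATE $\tau\leftarrow L\norm{B(x)}$
\IF{$\tau>c\epsilon_0$}
\STATE $x\leftarrow S(x)$
\ELSIF{$\tau>\tau_1$}
\STATE Search at level $\tau$ with $v_1=B(x)/\norm{B(x)}$ and $n=\lceil C\kappa^{-a}\rceil$.
\STATE If there is an unstable direction $v$, set $x\leftarrow x+rv$.
\STATE Otherwise set $x\leftarrow x+u$, where $u$ is the exit point of a fast path.
\ELSE
\STATE Search at level $\tau_2$ with $v_1$ uniform on the unit sphere and $n=\lceil C\kappa^{-a}\log(2d/\delta)\rceil$.
\STATE If there is an unstable direction $v$, set $x\leftarrow x+rv$.
\STATE Otherwise record a \emph{miss}. At the $J$th miss, \textbf{return} $x$.
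\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{remark}
We count evaluations of $S$, in exact arithmetic. A search also needs $O(dn^2)$ arithmetic operations and the solution of two problems whose sizes depend only on $n$ and $N$. First, an unstable direction exists exactly when the quadratic form $\norm{(t-\hA)v}^2-\frac49t^2\norm v^2$ on $\cK$ is singular for some $t\ge160\kappa$. This is a quadratic eigenvalue problem. Second, \eqref{eq:path} is a convex feasibility problem in at most $nN$ variables. The absolute constants in our analysis are very large, and we make no claim about practical performance.
\end{remark}

\section{Local Regularity and $\epsilon$-Approximate Local Minimum}

The following assumption and parameters are those of \cite{hz}. The models in Table~\ref{tab:models} satisfy the assumption.

\begin{assumption}\label{as:model}
Each $f_x$ is closed and $\mu$-weakly convex, and for all $x,y\in\RR^d$,
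\[
f(y)-\tfrac\beta2\norm{y-x}^2\le f_x(y)\le f(y)+\tfrac\beta2\norm{y-x}^2 .
\]
Moreover $L>\frac72\beta+3\mu$, $\ \lambda^{-1}=\frac12L+\frac14(\beta+2\mu)$, and $f_\lambda(x_0)-\inf f\le\Delta$.
\end{assumption}

In \cite{hz}, $\nabla S$ is Lipschitz on a neighborhood of the critical points whose size is not specified. The proof there applies this property on balls around all nearly critical points. We make the size explicit, in the manner of \cite[Assumption B]{ddd}.

\begin{assumption}\label{as:lip}
There are $\rho>0$ and $\epsilon_0\in(0,L^2/\rho]$ such that, for each $x$ in
\[
\cX=\{x:\ f_\eta(x)\le f_\eta(x_0),\ \norm{\nabla f_\lambda(x)}\le\epsilon_0\},
\]
the map $S$ is differentiable on $\mathbb B_x(\sqrt{\epsilon_0/\rho})$ and $\nabla S$ is $\eta\rho$-Lipschitz there.
\end{assumption}

\begin{definition}
A point $x$ is an $(\epsilon,\gamma)$-approximate local minimum if $\norm{\nabla f_\lambda(x)}\le\epsilon$ and every eigenvalue of $\nabla S(x)$ has real part less than $1+\eta\gamma$. If $\gamma=\sqrt{\rho\epsilon}$, it is an $\epsilon$-approximate local minimum.
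\end{definition}

The second notion is that of \cite{hz}, with the eigenvalue bound imposed on nonreal eigenvalues as well. The strict saddle property of \cite{dd} motivates the name, but our proofs do not use it.

The methods in Table~\ref{tab:models} have more structure than general models. Write them in the form of the last row. A \emph{multiplier} at $x$ is a vector $w$ with
\begin{equation}\label{eq:kkt}
w\in\partial h\big(F(x)+\nabla F(x)B(x)\big),\qquad -LB(x)-\nabla F(x)^\top w\in\partial m(S(x)).
\end{equation}
Multipliers exist because $h$ is finite and convex. Put $W(x,w)=\sum_iw_i\nabla^2F_i(x)$. Then $\norm{W(x,w)}\le\beta$ for every multiplier.

\begin{definition}\label{def:stable}
The multipliers are \emph{stable} if each $x\in\cX$ has a neighborhood with a continuous choice of multipliers $w(\cdot)$ such that $\norm{W(x',w(x')-w(x))}\le L\sqrt{\rho/\epsilon_0}\,\norm{x'-x}$ for all $x'$ in that neighborhood.
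\end{definition}

For PPA and PGM we have $h(t)=t$ and $w\equiv1$, so the multipliers are always stable. For PLM, \cite{hz} assumes a composite active manifold at every critical point; the definition is recalled in Appendix~\ref{sec:prelim}. For coercive $f$, the qualitative hypotheses of \cite{hz} imply our quantitative ones.

\begin{proposition}\label{prop:qual}
Let Assumption~\ref{as:model} hold and let $f$ be coercive. Suppose that $\nabla S$ exists and is $\eta\rho$-Lipschitz on a neighborhood of the set of critical points. Then Assumption~\ref{as:lip} holds for all small enough $\epsilon_0$. For PLM with a composite $C^2$ active manifold at each critical point, the multipliers are stable for all small enough $\epsilon_0$.
\end{proposition}

\section{Main Results}

\subsection{Complexity of the Accelerated Proximal Algorithms}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and \ref{as:lip} hold. Define
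\begin{equation}\label{eq:theta}
a=\frac{\pi}{2(\pi-\theta)},\qquad
\theta=\begin{cases}0&\text{for PPA, PGM, and PLM with stable multipliers},\\[2pt]
\arcsin\dfrac{\sqrt{2\beta(\beta+\mu)}}{L+\beta}&\text{for any other model.}\end{cases}
\end{equation}
There are absolute constants $c,C>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$, $0<\gamma\le\sqrt{\rho\epsilon_0}$ and $\delta\in(0,1)$. Algorithm~\ref{alg} always stops after
\begin{equation}\label{eq:main}
O\left(\frac{L\Delta}{\epsilon_0^2}
+\Big(1+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)\Big(\frac L{\sqrt{\rho\epsilon}}\Big)^{a}
+\Big(1+\frac{\Delta\rho^2}{\gamma^3}\Big)\Big(\frac L\gamma\Big)^{a}\log\frac{2d}\delta\right)
\end{equation}
evaluations of $S$. With probability at least $1-\delta$, its output is an $(\epsilon,\gamma)$-approximate local minimum.
\end{theorem}

The first term in \eqref{eq:main} counts the steps taken where $S$ may be nonsmooth. It does not depend on $\epsilon$, $\gamma$ or $\delta$. The condition on $L$ gives $(L+\beta)^2>\frac{81}4\beta(\beta+\mu)$. Hence $\sin\theta<\sqrt8/9<\frac13$ and $\frac12\le a<0.56$. Taking $\gamma=\sqrt{\rho\epsilon}$ gives the following.

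\begin{corollary}\label{cor}
Let Assumptions~\ref{as:model} and \ref{as:lip} hold, and let $\epsilon\le\min\{\epsilon_0,(\Delta^2\rho)^{1/3}\}$. For PPA, PGM, and PLM with stable multipliers, an $\epsilon$-approximate local minimum is found with probability at least $1-\delta$ using
\[
O\left(\frac{L\Delta}{\epsilon_0^2}+\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\log\frac{2d}\delta\right)
\]
evaluations of $S$. For every other model, the same holds with the second term replaced by $\Delta L^{0.56}\rho^{0.22}\epsilon^{-1.78}\log(2d/\delta)$.
\end{corollary}

\subsection{Optimality of the Exponents}

For PGM with $m=0$, evaluating $S$ is the same as evaluating $\nabla g$, and $\norm{\nabla g}\le2\norm{\nabla f_\lambda}$. By \cite[Theorem 3.1]{zhang26}, for small $\epsilon$ and large $d$, a randomized method needs $\Omega(\Delta\beta^{1/2}\rho^{1/4}\epsilon^{-7/4})$ gradients to find an $\epsilon$-stationary point of a function with gap $\Delta$, $\beta$-Lipschitz gradient and $\rho$-Lipschitz Hessian. So the exponent $7/4$ in Corollary~\ref{cor} is optimal for PGM and PLM. General models are strictly harder.

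\begin{theorem}\label{thm:lower}
Let $\beta>0$, $\mu\ge0$ and $L>\frac72\beta+3\mu$. Fix an angle
\[
0\le\vartheta<\arcsin\frac{\sqrt{(\beta+\mu)(\beta+\min\{\beta,\mu\})}}{L+\beta}.
\]
There is $c'>0$, depending only on $\beta/L$, $\mu/L$ and $\vartheta$, with the following property. Let $\rho\epsilon\le c'L^2$ and $\sqrt{\epsilon^3/\rho}\le c'\Delta$. Then there is a dimension $d$ in which every randomized algorithm that accesses the problem only through at most
\[
c'\,\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big(\frac L{\sqrt{\rho\epsilon}}\Big)^{\frac\pi{2(\pi-\vartheta)}}
\]
evaluations of $S$ fails on some instance: with probability at least $0.9$, its output $x$ has $\norm{\nabla f_\lambda(x)}>\epsilon$. The instance satisfies Assumptions~\ref{as:model} and \ref{as:lip} with $x_0=0$ and $\epsilon_0=L^2/\rho$. Its objective is smooth and coercive, and has only nondegenerate critical points.
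\end{theorem}

If $\mu\ge\beta$, then $\vartheta$ can be arbitrarily close to the angle $\theta$ in the second line of \eqref{eq:theta}. The optimal exponent of $1/\epsilon$ for general models is then exactly $\frac32+\frac\pi{4(\pi-\theta)}$. If $\mu<\beta$, the sines of the two limiting angles differ by a factor of at most $\sqrt2$.

\subsection{Proof Sketch}

Theorem~\ref{thm:main} rests on three lemmas, all proved in Appendix~\ref{sec:proofs} under its assumptions. We take $c\le1/2500$. Call $(x,\tau)$ \emph{admissible} if $f_\eta(x)\le f_\eta(x_0)$ and $L\norm{B(x)}\le\tau\le c\epsilon_0$. The first lemma shows that every move makes progress.

\begin{lemma}[Sufficient decrease]\label{lem:dec}
Let $\Phi=\frac56f_\eta$.
\begin{enumerate}
\item[(i)] We have $\Phi(x_0)-\inf\Phi\le2\Delta$. For all $x$, $\norm{\nabla f_\lambda(x)}\le4L\norm{B(x)}$ and
\begin{equation}\label{eq:rel}
\norm{\nabla\Phi(x)+LB(x)}\le\tfrac59L\norm{B(x)} .
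\end{equation}
\item[(ii)] For all $x$, $\Phi(S(x))\le\Phi(x)-\frac L{36}\norm{B(x)}^2$.
\item[(iii)] If $(x,\tau)$ is admissible and $v$ is an unstable direction, then $\Phi(x+rv)\le\Phi(x)-\tau r$.
\item[(iv)] Let $(x,\tau)$ be admissible with $\tau=L\norm{B(x)}$, and let $u$ be the exit point of a fast path. Then $\Phi(x+u)\le\Phi(x)$. Moreover, $\Phi(x+u)\le\Phi(x)-\tau r/100$ or $\norm{B(x+u)}\le\frac12\norm{B(x)}$.
\end{enumerate}
\end{lemma}

The second lemma replaces the symmetry of a Hessian. It holds because the increments of a function around a closed curve sum to zero, which limits how much the field $B$ can rotate. Put $\theta_0=\arcsin\frac59$ and
\[
K=\big\{-X+iY:\ 0\le X\le2,\ |Y|\le X\min\{\tan\theta_0,\ \tan\theta+3X\}\big\}\subset\CC .
\]
This set has a corner of half-angle $\theta$ at the origin.

\begin{lemma}[Location of approximate eigenvalues]\label{lem:spec}
Let $(x,\tau)$ be admissible and $A=\nabla S(x)-I$. Then $\norm A\le1.98$. There is an absolute constant $C_1$ such that, for all $z\in\CC$ and all unit $v\in\CC^d$,
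\[
\dist\big(z,K\cup(-K)\big)\le C_1\big(\norm{(z-A)v}+\kappa\big).
\]
\end{lemma}

If a search has no unstable direction, then the approximate eigenvalues visible in $\cK$ lie near $K$ alone. We show that this forces the shifted systems $(z-\hA)y=v_1$ to have accurate solutions in $\cK$ when $z$ is away from $K$. A contour integral of these solutions is a fast path. On the other hand, if $z$ is an eigenvalue of $A$ and $v_1$ is random, an accurate solution is unlikely to exist. This gives the third lemma.

\begin{lemma}[Acceleration and escape]\label{lem:kry}
For suitable absolute constants $c,C$, the following holds for a search at an admissible pair $(x,\tau)$.
\begin{enumerate}
\item[(i)] If $v_1=B(x)/\norm{B(x)}$ and $n\ge C\kappa^{-a}$, there is an unstable direction or a fast path.
\item[(ii)] Let $\tau=\tau_2$, and let $\nabla S(x)$ have an eigenvalue with real part at least $1+\eta\gamma$. If $v_1$ is uniform on the sphere and $n\ge C\kappa^{-a}\log(2d/\delta)$, there is an unstable direction with probability at least $1-\delta/2$.
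\end{enumerate}
\end{lemma}

\section{Conclusion and Future Directions}

A Lipschitz Jacobian of the proximal update near critical points is enough to accelerate the search for approximate local minima. The exponent is $7/4$ for the three standard methods, and it is necessarily larger for general two-sided models. We leave three questions open.
\begin{enumerate}
\item What is the exact exponent for general models when $\mu<\beta$?
\item Can PLM reach the exponent $7/4$ without stable multipliers?
\item Can a momentum method that stores a constant number of vectors achieve \eqref{eq:main}?
\end{enumerate}

\appendix
\section{Preliminaries}\label{sec:prelim}

\paragraph{Weak convexity.}
Put $\ell=\beta+\mu$. Assumption~\ref{as:model} gives $\ell<L/3$, $\eta<\lambda\le2\eta$ and $\lambda\ell<\frac12$. The function $f$ is $\ell$-weakly convex. To see this, write the weak convexity inequality for $f_x$ at $x=tx_1+(1-t)x_2$, and use $f_x(x)=f(x)$ and the upper bounds on $f_x(x_1)$ and $f_x(x_2)$.

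By \cite[Lemma 2.5]{dd}, for $t>0$ with $t\ell\le\frac12$, the envelope $f_t$ is $C^1$ and has the same critical points as $f$. Its gradient is $t^{-1}$-Lipschitz, and
\[
\nabla f_t(x)=t^{-1}(x-\prox_{tf}(x))\in\partial f(\prox_{tf}(x)).
\]
If $\varphi$ is closed and $\mu$-weakly convex, then $\partial\varphi$ has a closed graph, and each $v\in\partial\varphi(y)$ satisfies $\varphi(y')\ge\varphi(y)+\ip v{y'-y}-\frac\mu2\norm{y'-y}^2$ for all $y'$.

\paragraph{Active manifolds \cite{dd}.}
A $C^2$ manifold $\mathcal M\ni\bar y$ is active for $\varphi$ at $\bar y$ and $\bar v\in\partial\varphi(\bar y)$ if two conditions hold near $\bar y$: the restriction of $\varphi$ to $\mathcal M$ is $C^2$, and the subgradients of $\varphi$ at points off $\mathcal M$ are bounded away from $\bar v$.

Let $\bar x$ be critical for $h\circ F+m$, with $\bar w\in\partial h(F(\bar x))$ and $\bar v=-\nabla F(\bar x)^\top\bar w\in\partial m(\bar x)$. There is a \emph{composite $C^2$ active manifold} at $\bar x$ if $h$ has an active manifold $\mathcal H$ at $(F(\bar x),\bar w)$, $m$ has an active manifold $\mathcal R$ at $(\bar x,\bar v)$, and $\nabla F(\bar x)T_{\mathcal R}(\bar x)+T_{\mathcal H}(F(\bar x))$ is the whole space.

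\paragraph{Koebe's theorem \cite[Chapter 1]{pom}.}
If $\varphi$ is holomorphic and injective on the unit disc $\mathbb D$ and omits the value $w$, then $|\varphi(\zeta)-w|\ge\frac14(1-|\zeta|^2)|\varphi'(\zeta)|$ on $\mathbb D$.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:qual}}

The set $\{f_\eta\le f_\eta(x_0)\}$ is compact. As $\epsilon_0\downarrow0$, the compact sets $\cX$ decrease to the set of critical points in it. So any neighborhood of those critical points contains all balls $\mathbb B_x(\sqrt{\epsilon_0/\rho})$, $x\in\cX$, once $\epsilon_0$ is small. This proves the first claim.

For the second, fix a critical point $\bar x$. By \eqref{eq:rel}, $B(\bar x)=0$. Write $u(x)=F(x)+\nabla F(x)B(x)$. At a point of a manifold on which a function is smooth, every subgradient projects onto the tangent space as the Riemannian gradient. So the difference $w$ of two multipliers at $\bar x$ satisfies
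\[
P_{T_{\mathcal H}}w=0,\qquad P_{T_{\mathcal R}}\nabla F(\bar x)^\top w=0,
\]
where $P_T$ is the orthogonal projection onto $T$. By transversality, these equations force $w=0$.

Multipliers are bounded and the subdifferentials have closed graphs. Hence all multipliers at $x$ tend to $\bar w$ as $x\to\bar x$. By \eqref{eq:kkt} and the definition of an active manifold, $u(x)\in\mathcal H$ and $S(x)\in\mathcal R$ for $x$ near $\bar x$. Every multiplier at such an $x$ therefore solves
\[
P_{T_{\mathcal H}(u(x))}w=\nabla_{\mathcal H}h(u(x)),\qquad
P_{T_{\mathcal R}(S(x))}\big(\nabla F(x)^\top w+LB(x)\big)=-\nabla_{\mathcal R}m(S(x)).
\]
The data of this linear system are Lipschitz in $x$ near $\bar x$, and its matrix is injective at $\bar x$. So the multiplier is unique and Lipschitz near $\bar x$. For small $\epsilon_0$, a fixed finite family of such neighborhoods covers $\cX$. Since $\norm{W(x',w)}\le\mathrm{Lip}(\nabla F)\norm w$, and $L\sqrt{\rho/\epsilon_0}\to\infty$ as $\epsilon_0\downarrow0$, the multipliers are stable for small $\epsilon_0$. \qed

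\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:dec} and \ref{lem:kry}(i) and induction, every step is well defined, $\Phi$ never increases, and every search takes place at an admissible pair. The total decrease of $\Phi$ is at most $2\Delta$. We count the three kinds of steps.

\emph{Plain steps.} Each decreases $\Phi$ by at least $(c\epsilon_0)^2/(36L)$. This gives the first term of \eqref{eq:main}.

\emph{Random searches.} Each one that is not a miss decreases $\Phi$ by at least $\tau_2^{3/2}/\sqrt\rho$, so there are at most $T$ of those. There are also at most $T$ misses. These at most $2T$ searches give the third term of \eqref{eq:main}.

\emph{Deterministic searches.} One at level $\tau>\tau_1$ costs $O((L/\sqrt{\rho\tau})^a)$ evaluations. Call it \emph{long} if it decreases $\Phi$ by at least $\tau r/100$. There are at most $200\Delta\sqrt\rho\,\tau_1^{-3/2}$ long searches. Every other deterministic search at least halves $\norm B$. The costs in a run of consecutive halving searches are therefore dominated by a geometric series, with sum $O((L/\sqrt{\rho\tau_1})^a)$. Each maximal run is followed by a long search or a random search. So all deterministic searches together cost
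\[
O\Big((1+\Delta\sqrt\rho\,\tau_1^{-3/2})\,(L/\sqrt{\rho\tau_1})^a\Big).
\]
This is covered by the second term of \eqref{eq:main} if $\tau_1=c\epsilon$, and by the third otherwise.

\emph{Correctness.} At every miss, $\norm{\nabla f_\lambda(x)}\le4\tau_1\le\epsilon$. Call $x$ \emph{bad} if $\nabla S(x)$ has an eigenvalue with real part at least $1+\eta\gamma$. Continue the algorithm until the $T$th miss. This extended run is independent of $J$ and has at most $2T$ random searches. Given the past, each is a miss at a bad point with probability at most $\delta/2$, by Lemma~\ref{lem:kry}(ii). So the expected number of misses at bad points is at most $T\delta$. The output is the location of a uniformly chosen one of the $T$ misses. Hence it is bad with probability at most $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:dec}}

(i) Since $f-\inf f\ge0$, we have $f_\eta-\inf f\le\frac\lambda\eta(f_\lambda-\inf f)$. This gives the bound on the gap.

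Let $y=S(x)$ and $p=\prox_{\eta f}(x)$. They minimize functions that are $(L-\mu)$- and $(L-\ell)$-strongly convex. Adding the two quadratic growth inequalities gives
\[
\tfrac{2L-\ell-\mu}2\norm{y-p}^2\le f(y)-f_x(y)+f_x(p)-f(p)\le\tfrac\beta2\big(\norm{y-x}^2+\norm{p-x}^2\big).
\]
Put $b=y-x$ and $b'=p-x=-\eta\nabla f_\eta(x)$. As $2L-\ell-\mu>6\beta$, we get $2\ip b{b'}\ge\frac56(\norm b^2+\norm{b'}^2)$. Hence $\norm{\frac56b'-b}^2\le\frac{11}{36}\norm b^2\le\frac{25}{81}\norm b^2$, which is \eqref{eq:rel}.

Let $p'=\prox_{\lambda f}(x)$. Weak convexity gives $\ip{L(x-p)-\lambda^{-1}(x-p')}{p-p'}\ge-\ell\norm{p-p'}^2$. Thus $(\lambda^{-1}-\ell)\norm{p-p'}\le(L-\lambda^{-1})\norm{x-p}$, and
\[
\norm{\nabla f_\lambda(x)}\le\frac{1-\eta\ell}{1-\lambda\ell}\norm{\nabla f_\eta(x)}\le2\cdot\frac65\cdot\frac{14}9L\norm b\le4L\norm b .
\]

(ii) The gradient of $\Phi$ is $\frac56L$-Lipschitz. With \eqref{eq:rel}, this gives for all $y,u$
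\begin{equation}\label{eq:step}
\Phi(y+u)-\Phi(y)\le-L\Big(\ip{B(y)}u-\tfrac59\norm{B(y)}\norm u-\tfrac5{12}\norm u^2\Big).
\end{equation}
Take $u=B(y)$.

Before proving (iii), we record two estimates that are used throughout. Let $(x,\tau)$ be admissible, $b=B(x)$ and $A=\nabla S(x)-I$. By (i), $x\in\cX$. Also $\norm b\le\kappa r$ and $\kappa\le\sqrt c\le1/50$. By Assumption~\ref{as:lip}, for $\norm u\le r$,
\begin{equation}\label{eq:taylor}
\norm{\nabla B(x+u)-A}\le\kappa,\qquad \norm{B(x+u)-b-Au}\le\frac{\kappa\norm u^2}{2r}.
\end{equation}
In a search, each $\hA v_j$ is thus within $\kappa t_0/(2r)$ of $Av_j$. There are at most $d$ orthonormal vectors $v_j$, so
\begin{equation}\label{eq:fd}
\norm{(\hA-A)|_{\cK}}\le\frac{\delta\kappa}{20\sqrt d}.
\end{equation}

(iii) We have $\norm{\hA v}\ge t/3$, and the angle between $\hA v$ and $v$ is at most $\arcsin\frac23$. Hence
\[
\ip{\hA v}v-\tfrac59\norm{\hA v}\ge\big(\tfrac{\sqrt5}3-\tfrac59\big)\tfrac t3\ge\tfrac t{16}\ge10\kappa .
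\]
For $0\le s\le r$, \eqref{eq:taylor} and \eqref{eq:fd} give $\norm{B(x+sv)-s\hA v}\le1.55\kappa r$. By \eqref{eq:rel},
\[
\tfrac{d}{ds}\Phi(x+sv)\le-L(10\kappa s-3\kappa r).
\]
Integrating over $[0,r]$ gives a decrease of at least $2L\kappa r^2=2\tau r$.

(iv) Here $\norm b=\kappa r$. If $\norm{u_k}<r/10$, then \eqref{eq:taylor} and \eqref{eq:fd} give
\begin{equation}\label{eq:lin}
\norm{B(x+u_k)-b-\hA u_k}\le\norm b/100 .
\end{equation}
Let $k$ be smaller than the exit index. Put $B_k=B(x+u_k)$ and $p_k=u_{k+1}-u_k$. Then $\norm{B_k}\ge0.24\norm b$ and $\norm{100p_k-B_k}\le0.02\norm b\le\norm{B_k}/12$. It follows that
\[
\ip{B_k}{p_k}\ge0.99\norm{B_k}\norm{p_k},\qquad 0.0022\norm b\le\norm{p_k}\le\norm{B_k}/50 .
\]
By \eqref{eq:step}, the step $p_k$ decreases $\Phi$ by at least $0.42L\norm{B_k}\norm{p_k}\ge\tau\norm{p_k}/10$. So $\Phi$ decreases by at least $\tau/10$ times the length of the path up to the exit point $u$.

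If $\norm u\ge r/10$, this length is at least $r/10$. If the exit index is $N$, it is at least $0.0022N\kappa r\ge r/10$. In the remaining case $\norm u<r/10$ and $\norm{b+\hA u}\le\norm b/4$, so \eqref{eq:lin} gives $\norm{B(x+u)}\le\norm b/2$. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}

For $\norm u=r$, two uses of \eqref{eq:rel} give
\[
\norm{B(x+u)}\le\tfrac94\eta\norm{\nabla\Phi(x+u)}\le\tfrac94\big(\tfrac{14}9\kappa r+\tfrac56r\big).
\]
With \eqref{eq:taylor} we get $\norm A\le\frac{15}8+5\kappa\le1.98$.

Fix $z$ and a unit $v\in\CC^d$, and put $E=\norm{(z-A)v}+\kappa$. We use the following identity. For $p,q\in\CC^d$, the mean of $\ip{\re(\omega p)}{\re(\omega q)}$ equals $\frac12\re(p^*q)$ when $\omega$ ranges over the unit circle, or over all $k$th roots of unity with $k\ge3$.

\paragraph{Case 1: stable multipliers.}
For $x'$ near $x$, put $u(x')=F(x')+\nabla F(x')B(x')$ and
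\[
\Psi(x')=h(u(x'))+m(S(x'))+\tfrac L2\norm{B(x')}^2 .
\]
The maps $u$ and $S$ are $C^1$, and the subgradients in \eqref{eq:kkt} are continuous in $x'$. The subgradient inequalities at $x'$ and $x''$ give
\[
\ip{w(x')}{u(x'')-u(x')}\le h(u(x''))-h(u(x'))\le\ip{w(x'')}{u(x'')-u(x')} .
\]
So $h\circ u$ is $C^1$ with gradient
\[
\nabla u^\top w=\nabla S^\top\nabla F^\top w+W(x',w(x'))B .
\]
In the same way, $m\circ S$ has gradient $\nabla S^\top(-LB-\nabla F^\top w)$. The last term of $\Psi$ has gradient $L(\nabla S-I)^\top B$. Adding these,
\[
\nabla\Psi(x')=\big(W(x',w(x'))-LI\big)B(x').
\]
For PGM this is the known gradient formula for the forward--backward envelope \cite{psb}.

Let $b=B(x)$. The field $x'\mapsto W(x',w(x))b$ is the gradient of $\ip{w(x)}{\nabla F(x')b}$. Subtract it from $\nabla\Psi$, add $Lb$, and multiply by $\eta$. This shows that
\[
x'\mapsto\big(\eta W(x',w(x'))-I\big)(B(x')-b)+\eta W(x',w(x')-w(x))\,b
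\]
is a continuous gradient field. At $x'=x+p$, its first term is $-QAp+o(\norm p)$, where $Q=I-\eta W(x,w(x))$. Its second term has norm at most $\eta\tau\sqrt{\rho/\epsilon_0}\norm p\le\kappa\norm p$.

Integrate the field around the closed curve $p=t\re(e^{i\phi}v)$, divide by $t^2$, and let $t\to0$. We obtain $|\im v^*QAv|\le\kappa$. The matrix $Q$ is symmetric with eigenvalues in $[\frac57,\frac97]$. Taking the imaginary part of $v^*Q(z-A)v$ gives $\frac57|\im z|\le\frac97E$. Also $|z|\le2+E$. So $z$ is within $O(E)$ of $[-2,2]\subset K\cup(-K)$.

\paragraph{Case 2: general models.}
Put $z'=v^*Av$, $X=|\re z'|$, $Y=|\im z'|$, $\bar t=\norm{Av}+3\kappa$ and $\bar r=r/\sqrt2$. We claim that
\begin{equation}\label{eq:two}
Y\le3\kappa+\bar t\sin\theta_0\qquad\text{and}\qquad Y\le3\kappa+\bar t\sin\theta+\bar t^{\,2}.
\end{equation}
For $|\omega|=1$ let $x_\omega=x+r\re(\omega v)$ and $s_\omega=-B(x_\omega)$. By \eqref{eq:taylor},
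\begin{equation}\label{eq:s}
\norm{s_\omega+r\re(\omega Av)}\le\tfrac32\kappa r\le3\kappa\bar r .
\end{equation}
Write $\ip\cdot\cdot_*$ for the mean of an inner product over $\omega$, and $\norm\cdot_*$ for the associated norm. Then $\norm s_*\le\bar r\bar t$.

First let $\omega=e^{i\phi}$ range over the circle, and let $\dot x=r\re(i\omega v)$ be the velocity of $x_\omega$. By \eqref{eq:s}, $|\ip s{\dot x}_*|\ge\bar r^2(Y-3\kappa)$. Since $\ip{\nabla\Phi(x_\omega)}{\dot x}_*=0$, inequality \eqref{eq:rel} gives $|\ip s{\dot x}_*|\le\frac59\bar r^2\bar t$. This proves the first bound in \eqref{eq:two}.

For the second bound, let $\phi$ be a rational multiple of $2\pi$ with $\sin\phi\ne0$. Take $\omega=e^{ij\phi}$, $j\in\mathbb Z$, and average over one period. Write $x_j,s_j$ for $x_\omega,s_\omega$, put $y_j=S(x_j)=x_j-s_j$, and let $Dy_j=y_{j+1}-y_j$. We have $Ls_j\in\partial f_{x_j}(y_j)$ and $y_{j+1}-x_j=Dy_j-s_j$. So Assumption~\ref{as:model} gives
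\begin{align*}
f(y_{j+1})-f(y_j)&\ge L\ip{s_j}{Dy_j}-\tfrac\mu2\norm{Dy_j}^2-\tfrac\beta2\norm{s_j}^2-\tfrac\beta2\norm{Dy_j-s_j}^2\\
&=L'\ip{s_j}{Dy_j}-\beta\norm{s_j}^2-\tfrac\ell2\norm{Dy_j}^2,
\end{align*}
where $L'=L+\beta$. The left sides are finite and have mean zero.

Let $\mathcal I$ be the mean of $\ip{s_j}{(x_{j+1}-x_{j-1})/2}$. Summation by parts gives
\[
\ip s{Dy}_*=\mathcal I-\tfrac12\ip{Ds}{Dx}_*+\tfrac12\norm{Ds}_*^2 .
\]
Substituting this and $Dy=Dx-Ds$, and using $0\le\ell\le L'/2$, we obtain
\begin{align*}
L'\mathcal I&\le\beta\norm s_*^2+\tfrac\ell2\norm{Dx}_*^2+\big(\tfrac{L'}2-\ell\big)\ip{Ds}{Dx}_*-\tfrac{L'-\ell}2\norm{Ds}_*^2\\
&\le\beta\norm s_*^2+\tfrac\ell2\norm{Dx}_*^2+\tfrac{L'}2\norm{Ds}_*\norm{Dx}_* .
\end{align*}
Here $\norm{Dx}_*=\bar r|e^{i\phi}-1|$, and $\norm{Ds}_*\le\bar t\norm{Dx}_*$ by \eqref{eq:taylor}. Moreover, $(x_{j+1}-x_{j-1})/2=r\sin\phi\,\re(i\omega v)$. By \eqref{eq:s}, one of the two signs of $\phi$ gives $\mathcal I\ge\bar r^2|\sin\phi|(Y-3\kappa)$.

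Put $\nu=\frac12|\cot(\phi/2)|$, so that $|\sin\phi|/|e^{i\phi}-1|^2=\nu$ and $|e^{i\phi}-1|^{-2}=\nu^2+\frac14$. Dividing by $\norm{Dx}_*^2$ gives
\[
L'\nu(Y-3\kappa)\le\beta\bar t^{\,2}\big(\nu^2+\tfrac14\big)+\tfrac\ell2+\tfrac{L'}2\bar t .
\]
This holds for a dense set of $\nu>0$. Divide by $\nu$ and take the infimum:
\[
L'(Y-3\kappa)\le\bar t\sqrt{2\beta\ell+2\beta L'\bar t+\beta^2\bar t^{\,2}}\le\bar t\big(\sqrt{2\beta\ell}+L'\bar t\big).
\]
This is the second bound in \eqref{eq:two}.

It remains to turn \eqref{eq:two} into a distance bound. For $0\le\psi<\pi/2$, the function $Y\mapsto Y-\sin\psi\sqrt{X^2+Y^2}$ vanishes at $X\tan\psi$ and has slope at least $1-\sin\psi$. Hence, for $E'\ge0$,
\begin{equation}\label{eq:slope}
Y\le|z'|\sin\psi+E'\quad\Longrightarrow\quad Y\le X\tan\psi+E'/(1-\sin\psi).
\end{equation}
We have $|z-z'|\le E$, $\bar t\le|z'|+3E$, $X\le2$ and $\bar t\le3$. The first bound in \eqref{eq:two}, with \eqref{eq:slope}, gives $Y\le X\tan\theta_0+O(E)$. So $\bar t\le X/\cos\theta_0+O(E)$, and therefore $\bar t^{\,2}\le2X^2+O(E)$. The second bound, with \eqref{eq:slope} and $\sin\theta<\frac13$, now gives $Y\le X\tan\theta+3X^2+O(E)$. Thus $z'$, and hence $z$, is within $O(E)$ of $K\cup(-K)$. \qed

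\subsection{Proof of Lemma~\ref{lem:kry}}

Consider a search of length $n\ge2$ at an admissible pair, and suppose that it has \emph{no unstable direction}. By Lemma~\ref{lem:spec} and \eqref{eq:fd}, $\norm{\hA}\le2$. Let $M(z)=z-\hA$, as a map from the complexification $\cK_\CC$ to $\CC^d$. Let $\sigma(z)$ be its smallest singular value, which is $1$-Lipschitz in $z$. By Lemma~\ref{lem:spec} and \eqref{eq:fd}, each $z$ is within $C_1(\sigma(z)+2\kappa)$ of some $z'\in K\cup(-K)$.

Suppose that $z'\in-K$ and $|z'|\ge160\kappa$. Put $t=|z'|^2/\re z'\ge|z'|$. Then $|z'-t|=t|\sin\arg z'|\le\frac59t$. Since $M(t)$ is real and there is no unstable direction, $\sigma(t)>\frac23t$. Hence $\sigma(z')\ge|z'|/9$. So every $z'\in-K$ satisfies
\[
|z'|\le9\sigma(z')+160\kappa\le9\sigma(z)+9|z-z'|+160\kappa .
\]
As $0\in K$, there is an absolute $C_2\ge1$ with $\dist(z,K)\le C_2(\sigma(z)+\kappa)$ for all $z$. Put $R=C_2\kappa$ and $K_R=\{z:\dist(z,K)\le R\}$. Then
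\begin{equation}\label{eq:sigma}
\sigma(z)\ge\dist(z,K_R)/C_2\qquad(z\in\CC).
\end{equation}
We now fix $c=(900C_2)^{-2}$. Then $900R\le1$ at every admissible level, and $900R=\eta\gamma$ at level $\tau_2$. Since $|z|\le2.41$ on $K$, we have $|z|\le3$ on $K_R$.

The set $K_R$ is compact and connected. Its vertical sections are intervals centered on the real axis, so $\Omega=\CC\setminus K_R$ is connected too. Let $\psi:\mathbb D\to\Omega\cup\{\infty\}$ be a conformal bijection with $\psi(0)=\infty$, and let $G(z)=-\log|\psi^{-1}(z)|$ be the Green function. For $z\in\Omega$ define
\[
y(z)=\argmin_{y\in\cK_\CC}\norm{v_1-M(z)y},\qquad e(z)=v_1-M(z)y(z).
\]
Both are smooth on $\Omega$, and $\norm{y(z)}\le1/\sigma(z)$. The next two lemmas bound $e$ in terms of $G$, and then $G$ from below.

\begin{lemma}[Residual bound]\label{lem:res}
There is an absolute $C_3$ such that $\norm{e(z)}\le C_3\exp(-nG(z)/2)$ on $\Omega$.
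\end{lemma}

\begin{proof}
If the Arnoldi process met a zero vector, then $\hA\cK\subset\cK$. In that case $M(z)$ is a bijection of $\cK_\CC$ and $e(z)=0$.

Otherwise, in the bases $v_1,\dots,v_n$ and $v_1,\dots,v_{n+1}$, we have $M(z)=z\bar I-H$. Here $\bar I$ is the $(n+1)\times n$ identity and $H$ is upper Hessenberg with positive subdiagonal. The equations $q(z)M(z)=0$ and $q_0=1$ define a row vector $q=(q_0,\dots,q_n)$ of polynomials with $\deg q_j=j$. The range of $M(z)$ is the kernel of $q(z)$. Hence $\norm{e(z)}=1/\norm{q(z)}$.

Let $q_\perp$ be the component of the derivative $q'$ orthogonal to $q$. Differentiating $qM=0$ gives $q_\perp M=-q\bar I$. The vector $q_\perp^*$ lies in the range of $M$, so $\norm{q_\perp M}\ge\sigma(z)\norm{q_\perp}$. Also $zq\bar I=qH$ and $\norm H\le2$. Therefore the Laplacian of $\log\norm q$ satisfies
\begin{equation}\label{eq:curv}
4\partial\bar\partial\log\norm q=\frac{2\norm{q_\perp}^2}{\norm q^2}\le\frac{2\min\{1,2/|z|\}^2}{\sigma(z)^2}.
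\end{equation}

Let $z=\psi(\zeta)$ with $\zeta\ne0$. Let $z_1\in K_R$ be nearest to $z$, and choose $z_0\in\{0,-2\}\subset K$ with $|z_1-z_0|\ge1$. The function $1/(\psi-z_0)$ is holomorphic and injective on $\mathbb D$, and omits $1/(z_1-z_0)$. By Koebe's theorem,
\[
(1-|\zeta|^2)|\psi'(\zeta)|\le\frac{4|z-z_1||z-z_0|}{|z_1-z_0|}\le4(|z|+2)\dist(z,K_R).
\]
Combine this with \eqref{eq:sigma}, \eqref{eq:curv} and $(|z|+2)\min\{1,2/|z|\}\le4$. The Laplacian of $\log\norm{q\circ\psi}$ is then at most $512C_2^2/(1-|\zeta|^2)^2$.

The vector $\zeta^nq(\psi(\zeta))$ is holomorphic and nonzero on all of $\mathbb D$, because $\psi$ has a simple pole at $0$ and $\deg q_n=n$. The Laplacian of $\log(1-|\zeta|^2)$ is $-4/(1-|\zeta|^2)^2$. So, with $\Lambda=128C_2^2$, the function
\[
\log\norm{\zeta^nq(\psi(\zeta))}+\Lambda\log(1-|\zeta|^2)
\]
is superharmonic on $\mathbb D$. Let $t=|\zeta|$, and apply the minimum principle on the disc of radius $\sqrt t$. Since $\norm q\ge1$, we get
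\[
t^n\norm{q(z)}(1-t^2)^\Lambda\ge t^{n/2}(1-t)^\Lambda .
\]
Thus $1/\norm{q(z)}\le2^\Lambda t^{n/2}$, and $t=\exp(-G(z))$.
\end{proof}

\begin{lemma}[Green function bound]\label{lem:green}
Let $Z=\{z:|z|\ge900R,\ |z+100|\ge100\}$. Each $z\in Z$ satisfies $\dist(z,K_R)\ge|z|/2$. Moreover, $G(z)\ge|z|^a/200$ if $|z|\le6$, and $G(z)\ge\log(|z|/3)$ if $|z|\ge6$.
\end{lemma}

\begin{proof}
The Schwarz lemma for $w\mapsto\psi^{-1}(3/w)$ gives $G(z)\ge\log(|z|/3)$ for all $|z|>3$. The distance bound is clear for $|z|\ge6$. If $z\in Z$ and $|z|\le6$, then $\re z\ge-|z|^2/200\ge-0.03|z|$, so $|\arg z|\le1.601$. On $K$ we have $|\arg|\ge\pi-\theta_0>2.55$. Hence $\dist(z,K)\ge0.8|z|$, and the distance bound follows.

Let $\Xi(z)=\re z^a+3\re z$, using the principal branch. This function is continuous on $\CC$, harmonic off $(-\infty,0]$, and negative on $(-\infty,0)$. So $\max\{\Xi,0\}$ is subharmonic on $\CC\setminus\{0\}$.

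For $z=-X+iY\in K\setminus\{0\}$, the angle $\phi=\pi-|\arg z|$ is at most $\theta+3X$. Since $a(\pi-\theta)=\pi/2$,
\[
\re z^a=|z|^a\sin\big(a(\phi-\theta)\big)\le2.41^{0.56}\cdot3aX\le3X .
\]
So $\Xi\le0$ on $K$. The gradient of $\re z^a$ has norm $a|z|^{a-1}$, whose integral over any segment of length at most $R$ is at most $2R^a$. Therefore $\Xi\le5R^a$ on $K_R$. On $|z|=6$ we have $\Xi\le21\le31\log2\le31G$. The maximum principle gives
\[
\Xi\le5R^a+31G\qquad\text{on }\Omega\cap\{|z|\le6\}.
\]
For $z\in Z$ with $|z|\le6$, we have $\Xi(z)\ge0.62|z|^a-0.09|z|\ge|z|^a/3$ and $R^a\le|z|^a/30$. Hence $G(z)\ge|z|^a/186$.
\end{proof}

We can now prove the two parts of Lemma~\ref{lem:kry}.

\begin{proof}[Proof of (i)]
Assume that there is no unstable direction. By \eqref{eq:sigma} and the last two lemmas,
\begin{equation}\label{eq:poly}
\sigma(z)\ge\frac{|z|}{2C_2},\qquad\norm{e(z)}\le\frac{400C_3}{n|z|^a}\qquad(z\in Z).
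\end{equation}
For $|z|\le6$ this uses $\exp(-t)\le1/t$. For $|z|\ge6$ it uses $(3/|z|)^{n/2}\le2^{-n/2}(6/|z|)^a$.

Let $\Gamma$ be the positively oriented circle $|z+100|=100+900R$. Both $\Gamma$ and its exterior lie in $Z$. Define
\[
p_k(z)=\frac{(1+z/100)^k-1}z,\qquad u_k=\norm b\,\re\frac1{2\pi i}\oint_\Gamma p_k(z)y(z)\,dz\in\cK .
\]
Then $u_0=0$. Each $p_k$ is a polynomial, and $100(p_{k+1}-p_k)=1+zp_k$. Since $M(z)y(z)=v_1-e(z)$ and $\oint_\Gamma p_k\,dz=0$,
\begin{equation}\label{eq:contour}
100(u_{k+1}-u_k)-\hA u_k=\norm b\,\re\frac1{2\pi i}\oint_\Gamma\big(y(z)-p_k(z)e(z)\big)\,dz .
\end{equation}

We first bound the second part of the integral. On $\Gamma$, for $k\le N$, we have $|1+z/100|^k\le\exp(9RN)\le\exp(459C_2)$. So $|p_k(z)|=O(1/|z|)$. The part of $\Gamma$ in $\{|z|\le t\}$ has length at most $2\pi t$. A dyadic decomposition therefore gives $\oint_\Gamma|z|^{-1-a}|dz|=O(R^{-a})$. By \eqref{eq:poly}, the integral of $p_ke$ has norm $O(1/(n\kappa^a))$.

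For the first part, apply $\bar\partial$ to the normal equations $M(z)^*e(z)=0$. This shows that $M^*M\,\bar\partial y$ is the orthogonal projection of $e$ onto $\cK_\CC$. So $\norm{\bar\partial y}\le\norm e/\sigma^2$. Also $zy(z)=v_1-e(z)+\hA y(z)\to v_1$ as $z\to\infty$. Stokes' formula on the exterior of $\Gamma$, with \eqref{eq:poly}, gives
\[
\Big\lVert v_1-\frac1{2\pi i}\oint_\Gamma y\,dz\Big\rVert\le\frac1\pi\iint_{\mathrm{ext}\,\Gamma}\norm{\bar\partial y}
=O\Big(\frac1n\int_{900R}^\infty t^{-1-a}\,dt\Big)=O\Big(\frac1{n\kappa^a}\Big).
\]
Since $\norm bv_1=b$, the right side of \eqref{eq:contour} is within $O(\norm b/(n\kappa^a))$ of $b$. For $n\ge C\kappa^{-a}$ with $C$ large, this gives \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $z$ be an eigenvalue of $A$ with $\re z\ge\eta\gamma=900R$. Let $w\in\CC^d$ be a unit vector with $w^*A=zw^*$. Neither depends on $v_1$. We have $z\in Z$ and $\kappa\le|z|\le2$.

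Suppose that the search has no unstable direction. Then $\norm{y(z)}\le2C_2/|z|\le1/(450\kappa)$, and
\[
w^*v_1=w^*e(z)+w^*(A-\hA)y(z).
\]
By \eqref{eq:fd} and Lemmas~\ref{lem:res} and \ref{lem:green}, for $C$ large,
\begin{equation}\label{eq:small}
|w^*v_1|\le C_3\exp(-n\kappa^a/400)+\frac\delta{9000\sqrt d}\le\frac\delta{4\sqrt d}.
\end{equation}
For a fixed real unit vector $u$ and uniform $v_1$, we have the standard bound $\mathbb P(|\ip u{v_1}|\le t)\le t\sqrt d$. One of $\re w$ and $\im w$ has norm at least $1/\sqrt2$. So \eqref{eq:small} has probability at most $\sqrt2\,\delta/4\le\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lb}

The notation introduced in this subsection is local to it. Let $\alpha=2-2\vartheta/\pi$. Integers $n\ge2$ and $T\ge1$ will be chosen at the end.

\paragraph{Step 1: a hard linear block.}
Put $\zeta_0=1-1/n$, $\sigma=n^{-\alpha}/\zeta_0\le1$ and
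\[
z(\zeta)=\sigma-(1-\zeta)^\alpha/\zeta ,
\]
so that $z(\zeta_0)=0$. Let $\Sigma$ be the image of the unit circle. For $\zeta=e^{i\phi}$ with $0<\phi<2\pi$, the argument of $z(\zeta)-\sigma$ is $(1-\alpha/2)(\pi-\phi)$. Hence on $\Sigma$ we have $|\arg z|\le\vartheta$, $\re z\ge\sigma$ and $|z|\le5$.

Let $\varphi$ be a polynomial of degree less than $n$, and put $E=\max_\Sigma|1/z-\varphi(z)|$. The function
\[
\zeta^n\,\frac{1-z(\zeta)\varphi(z(\zeta))}{(1-\zeta_0\zeta)^\alpha}
\]
is holomorphic in $\mathbb D$ and continuous on its closure. On the circle, $|1-\zeta_0\zeta|\ge\max\{1/n,|1-\zeta|/2\}$, so $|z(\zeta)|\le6|1-\zeta_0\zeta|^\alpha$. The function is therefore bounded by $6E$. Its value at $\zeta_0$ is at least $\frac14(n/2)^\alpha\ge1/(16\sigma)$. Thus $E\ge1/(96\sigma)$.

Consider the compact convex hull of the vectors $\re\big(\omega\,(z^{-1},1,z,\dots,z^{n-1})\big)$ with $z\in\Sigma$ and $|\omega|=1$. By the bound on $E$, its support function dominates that of the point $(1/(96\sigma),0,\dots,0)$. So it contains that point. Hence there are $z_1,\dots,z_k\in\Sigma$ and nonzero $c_1,\dots,c_k\in\CC$ with
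\[
\sum_j|c_j|=1,\qquad\re\sum_j\frac{c_j}{z_j}=\frac1{96\sigma},\qquad\re\sum_jc_jz_j^l=0\quad(0\le l<n).
\]
Regard $\CC^k$ as a real Euclidean space. Put $J=\mathrm{diag}(z_j)$, $M=\mathrm{diag}(\re z_j)$ and $P=JM^{-1}$. Then $\sigma I\preceq M\preceq5I$, $\norm P\le2$ and $\norm{I-P^{-1}}\le\sin\vartheta$. Define vectors $p,q$ by $q_j=|c_j|^{1/2}$ and $(Pp)_j=c_j/|c_j|^{1/2}$. They have norm at most $1$, and
\begin{equation}\label{eq:pq}
\ip q{J^lPp}=0\quad(0\le l<n),\qquad\ip q{M^{-1}p}=\frac1{96\sigma},\qquad\ip q{M^{-1}q}\ge\frac1{96^2\sigma}.
\end{equation}
The last bound follows from Cauchy--Schwarz and $\ip p{M^{-1}p}\le1/\sigma$.

\paragraph{Step 2: a chain of blocks.}
Fix a smooth nondecreasing $\chi_1$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth $\chi_2\ge0$ whose derivative has compact support, takes values in $[0,300]$, and equals $300$ on $[-1,600]$. Let $D>T$, and let $J,M,P$ act blockwise on $x=(x_1,\dots,x_D)\in(\CC^k)^D=\RR^d$. Define
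\[
N(x)=\chi_2(\ip p{x_1})+\sum_{i=2}^T\chi_1(\ip q{x_{i-1}})\,\chi_2(\ip p{x_i}),
\]
\[
\Theta(x)=\tfrac12\ip x{Mx}-\sigma\Big(1-\chi_1\big(\ip x{Mx}/\Lambda^2\big)\Big)N(x).
\]
The map $x\mapsto(\ip p{x_i},\ip q{x_i})_i$ has norm at most $\sqrt2$, and the terms of $N$ depend on disjoint sets of its coordinates. So $N=O(T)$, $\norm{\nabla N}=O(\sqrt T)$, and the second and third derivatives of $N$ have norm $O(1)$. The first three derivatives of the cutoff factor are $O(1/\Lambda)$ for $\Lambda\ge1$. Choose $\Lambda$ large in terms of $\sigma$ and $T$, independently of $D$. Then, for an absolute constant $C_4$,
\[
\norm{\nabla^2\Theta}\le C_4,\qquad\norm{\nabla^3\Theta}\le C_4\sigma .
\]
Since $\norm{Mx}^2\ge\sigma\ip x{Mx}$, we may also assume that $\norm{\nabla\Theta(x)}>\sigma$ whenever $\ip x{Mx}\ge\Lambda^2$.

We claim that
\begin{equation}\label{eq:last}
\norm{\nabla\Theta(x)}\le\sigma\quad\Longrightarrow\quad\ip x{Mx}<\Lambda^2\ \text{ and }\ \ip q{x_T}\ge2 .
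\end{equation}
The first conclusion was just noted, so the cutoff factor equals $1$ near $x$. For $i\le T$, block $i$ of $\nabla N(x)$ is $s_ip+t_iq$ with $0\le s_i\le300$ and $t_i\ge0$. So $x_i$ is within distance $1$ of $\sigma M^{-1}(s_ip+t_iq)$. By \eqref{eq:pq},
\[
\ip q{x_i}\ge\frac{s_i}{96}+\frac{t_i}{96^2}-1,\qquad-1\le\ip p{x_i}\le s_i+\frac{t_i}{96}+1 .
\]
Suppose that $i\le T$ is the first index with $\ip q{x_i}<2$. Then $t_i<3\cdot96^2$, so $\ip p{x_i}\in[-1,589]$. Since $i=1$ or $\ip q{x_{i-1}}\ge2$, we get $s_i=300$. But then $\ip q{x_i}>2$, a contradiction. This proves \eqref{eq:last}.

Let $\xi_0$ be a standard Gaussian vector in $\RR^d$. Put
\[
\nu=\frac{\sigma\xi_0}{2\sqrt{1+\norm{\xi_0}^2}},\qquad\widetilde\Theta(x)=\Theta(x)+\ip\nu x,\qquad V=P\nabla\widetilde\Theta .
\]
Then $\norm\nu<\sigma/2$, the function $\widetilde\Theta$ is coercive, and $\widetilde\Theta(0)-\inf\widetilde\Theta=O(\sigma T)$. By Sard's theorem, its critical points are almost surely nondegenerate.

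\paragraph{Step 3: each query gains one Krylov degree.}
Let $U$ be an independent uniformly random orthogonal matrix. Consider an algorithm that makes at most $Tn-1$ queries to $x\mapsto UV(U^\top x)$. Regard its output as one more query.

Condition on $\xi_0$ and on the random seed of the algorithm. Let $\mathcal W_t$ be the span of the first $t$ queries and answers. The first $t$ rounds are determined by the restriction of $U^\top$ to $\mathcal W_t$. Given these rounds and this restriction, $U^\top$ is therefore uniform among its orthogonal extensions. So the component of query $t+1$ orthogonal to $\mathcal W_t$, if nonzero, is sent by $U^\top$ to a uniformly random direction in $(U^\top\mathcal W_t)^\perp$. Scale this direction by an independent chi variable with $d-\dim\mathcal W_t$ degrees of freedom, and add an independent standard Gaussian vector of $U^\top\mathcal W_t$. Call the result $\xi_{t+1}$. If the component is zero, draw $\xi_{t+1}$ afresh. Then $\xi_0,\dots,\xi_{Tn}$ are independent standard Gaussians. The images $x^{(t)}$ of the queries under $U^\top$ satisfy
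\begin{equation}\label{eq:span}
x^{(t)}\in\mathrm{span}\{\xi_1,\dots,\xi_t,V(x^{(1)}),\dots,V(x^{(t-1)})\}.
\end{equation}

View vectors as complex $k\times D$ matrices whose columns are the blocks. Let $\cN$ consist of the matrices whose $j$th row lies, for each $j$, in the complex span of the $j$th rows of $\xi_0,\dots,\xi_{Tn}$. This space contains every $\xi_t$ and is invariant under $J$ and $P$. Let $\Pi$ be the projection onto the first $T$ blocks. For each $j$, the Gram matrix of these rows, divided by $2D$, tends to the identity as $D\to\infty$. The law of their first $T$ entries does not depend on $D$. So for large $D$, with probability at least $0.9$,
\begin{equation}\label{eq:event}
\norm{\Pi y}\le\Lambda^{-1}\sqrt{\sigma/2}\,\norm{(I-\Pi)y}\qquad\text{for all }y\in\cN .
\end{equation}

Assume \eqref{eq:event}. For $t=(i-1)n+j$ with $1\le i\le T$ and $1\le j\le n$, let
\[
\mathcal E_t=\big\{x:\ x_i\in\mathrm{span}_\RR\{Pp,JPp,\dots,J^{j-1}Pp\},\ x_l=0\text{ for }l>i\big\}.
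\]
These spaces increase with $t$, and $J\mathcal E_t\subset\mathcal E_{t+1}$ for $t<Tn$. Let $x=x'+y$ with $x'\in\mathcal E_t$ and $y\in\cN$. There are two cases.
\begin{itemize}
\item If $\ip x{Mx}\ge2\Lambda^2$, then $V(x)=Jx+P\nu$.
\item Otherwise $\norm{(I-\Pi)y}\le\norm x\le\Lambda\sqrt{2/\sigma}$, so $\norm{\Pi y}\le1$. By \eqref{eq:pq}, $\ip q{x_l}\le1$ for $i\le l\le T$. Hence $P\nabla N(x)\in\mathcal E_t$. The vector $V(x)$ is a real combination of $Jx$, $P\nabla N(x)$ and $P\nu$.
\end{itemize}
In both cases $\norm{\nabla\Theta(x)}>\sigma$ by \eqref{eq:last}, and $V(x)\in\mathcal E_{t+1}+\cN$ if $t<Tn$. By \eqref{eq:span} and induction, $x^{(t)}\in\mathcal E_t+\cN$ for all $t\le Tn$. So the rotated output satisfies $\norm{\nabla\widetilde\Theta}>\sigma/2$. By averaging, there is a fixed pair $(\xi_0,U)$, with nondegenerate critical points, for which this happens with probability at least $0.9$.

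\paragraph{Step 4: realization by a two-sided model.}
For $\omega>0$ put $\beta'=\beta-C_4\omega L$ and $\mu'=\min\{\mu,\beta'\}$. By the strict inequality on $\vartheta$, we can fix $\omega$, depending only on $\beta/L$, $\mu/L$ and $\vartheta$, such that $\beta'>0$ and
\[
(L+\beta')^2\sin^2\vartheta\le(\beta'+\mu)(\beta'+\mu').
\]
With $r=2C_4\omega L\sigma/\rho$, define
\[
f(x)=\omega Lr^2\,\widetilde\Theta(U^\top x/r),\qquad s(x)=\frac{UPU^\top\nabla f(x)}{L+\beta'} .
\]
The gradient of $f$ is $(\beta-\beta')$-Lipschitz, and $\nabla s$ is $\eta\rho$-Lipschitz on $\RR^d$. Write $s=s(x)$. Since $\norm{I-P^{-1}}\le\sin\vartheta$,
\begin{equation}\label{eq:disc}
\norm{(L+\beta')s-\nabla f(x)}^2\le(\beta'+\mu)(\beta'+\mu')\norm s^2 .
\end{equation}
Define the model $f_x(x+u)=f(x)+\ip{\nabla f(x)}u+\max\{k_1(u),k_2(u)\}$, where
\[
k_1(u)=-\tfrac{\mu'}2\norm u^2,\qquad k_2(u)=-\tfrac{\mu'}2\norm s^2+\ip{Ls-\nabla f(x)}{u+s}-\tfrac\mu2\norm{u+s}^2 .
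\]
It is $\mu$-weakly convex. By \eqref{eq:disc},
\[
\tfrac{\beta'}2\norm u^2-k_2(u)=\tfrac{\beta'+\mu}2\norm{u+s}^2-\ip{(L+\beta')s-\nabla f(x)}{u+s}+\tfrac{\beta'+\mu'}2\norm s^2\ge0 .
\]
Hence $|\max\{k_1(u),k_2(u)\}|\le\frac{\beta'}2\norm u^2$, and the two-sided bound of Assumption~\ref{as:model} holds.

Since $k_1(-s)=k_2(-s)$, we have $Ls\in\partial f_x(x-s)$. Therefore $S(x)=x-s(x)$, and Assumption~\ref{as:lip} holds. Up to known scalings, evaluating $S$ is the same as querying the oracle of Step 3.

\paragraph{Step 5: parameters.}
Since $\nabla f_\lambda(x)=\nabla f(\prox_{\lambda f}(x))$ and $\lambda\beta\le1$, we have $\norm{\nabla f}\le2\norm{\nabla f_\lambda}$. By Step 3, an algorithm with fewer than $Tn$ evaluations returns, with probability at least $0.9$, a point where
\[
\norm{\nabla f_\lambda}>\frac{\omega Lr\sigma}4=\frac{C_4\omega^2L^2\sigma^2}{2\rho}.
\]
Let $n$ be the largest integer with $C_4\omega^2L^2n^{-2\alpha}\ge2\rho\epsilon$. Then the right side is at least $\epsilon$, and $n\ge2$ if $c'$ is small. Up to factors that depend only on $\omega$, we have
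\[
n\asymp(L/\sqrt{\rho\epsilon})^{1/\alpha},\qquad\sigma\asymp\sqrt{\rho\epsilon}/L,\qquad r\asymp\sqrt{\epsilon/\rho}.
\]
Hence $f_\lambda(0)-\inf f\le f(0)-\inf f\le C'T\sqrt{\epsilon^3/\rho}$, where $C'$ depends only on $\omega$. Take $T=\lfloor\Delta\sqrt\rho/(C'\epsilon^{3/2})\rfloor$, which is at least $1$ if $c'$ is small. Since $1/\alpha=\pi/(2(\pi-\vartheta))$, the number $Tn-1\ge Tn/2$ is at least the bound in the theorem, for small $c'$. \qed

\end{document}
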